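\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\KL}{KL}
\newcommand{\bE}{\mathbb E}
\newcommand{\bN}{\mathbb N}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bbeta}{{\boldsymbol{\beta}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\VAR}{\mathrm{VAR}^{\mathrm{FSD}}}
\numberwithin{equation}{section}

\begin{document}
\title{Instance-Specific Sharp Convergence Rate of the Add-$\lambda$ Estimator\\ via Four Binomial Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Shang's theorem, which determines the expected Kullback-Leibler error of the Add-$\lambda$ estimator up to absolute constants for \textbf{every} distribution, alphabet size, sample size and $\lambda>0$. The proof rests on one algebraic identity and the first four moments of the binomial law, and it improves the constants $\frac1{14}$ and $12$ to $\frac19$ and $4$.
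\end{abstract}

\section{Introduction}

This note is about the accuracy of additive smoothing, a classical way of estimating a probability distribution on a finite set.

Let $N,p\in\bN_+$, and let $\Delta_p$ be the set of probability vectors in $\bR^p$. We observe $N$ independent draws from an unknown $\bbeta^\star\in\Delta_p$, the signal. The number $N_j$ of draws equal to $j$ has law $\mathrm{Binomial}(N,\beta_j^\star)$. Given a deterministic $\lambda>0$, the \underline{Add-$\lambda$ estimator} $\widehat\bbeta$ has coordinates
\begin{align*}
    \widehat\beta_j=\frac{N_j+\lambda}{N+\lambda p},\qquad 1\leq j\leq p.
\end{align*}
It includes the rules of Laplace ($\lambda=1$) and of Krichevsky and Trofimov ($\lambda=\frac12$). Since $\bbeta^\star$ and $\widehat\bbeta$ both have total mass one, the Kullback-Leibler (KL) error can be written as
\begin{align}\label{eq:KL}
    \KL(\bbeta^\star\|\widehat\bbeta)=\sum_{j=1}^p d(\beta_j^\star,\widehat\beta_j),\qquad\mbox{where}\quad d(u,v):=u\log\frac uv-u+v\geq0\quad(u\geq0,\ v>0).
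\end{align}

Estimation under this loss has mostly been studied in the worst case over $\Delta_p$, see \cite{BS04,Mou26} and the references there, or by comparison with an oracle, see \cite{OS15}. Recently, Shang \cite{Sha26} found an explicit function $r^2$ of $(\bbeta^\star,p,N,\lambda)$ such that $\frac1{14}r^2\leq\bE\KL(\bbeta^\star\|\widehat\bbeta)\leq12r^2$ for all values of the parameters. That proof, the only one we know of, uses five auxiliary lemmas on the binomial law and different arguments in different ranges of $\lambda$ and $N\beta_j^\star$. Our aim is the following:
\begin{framed}
\noindent derive both bounds from a single expansion, valid for all $N\beta_j^\star$ and all $\lambda$, which reduces the problem to the expectations of two polynomials.
\end{framed}
\noindent The result is stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:comments}. Appendix~\ref{sec:proof} contains the entire proof, which assumes no result of \cite{Sha26}.

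\subsection{Notation}
Logarithms are to base $e$, and $0\log0=0$. We write $\one_\Omega$ for the indicator of an event $\Omega$. For $J\subseteq\{1,\ldots,p\}$, the symbols $|J|$, $J^c$ and $V_J$ stand for its cardinality, its complement, and the subspace of vectors in $\bR^p$ supported on $J$.

\section{Main Result}\label{sec:main}

The rate is defined in \cite{Sha26} through a Feature Space Decomposition (FSD) $\bR^p=V_{J_\star}\oplus V_{J_\star^c}$, where
\begin{align}\label{eq:J}
    J_\star=\Bigl\{1\leq j\leq p:\ \beta_j^\star>\frac{\lambda}{4(N+\lambda p)}\Bigr\}.
\end{align}
Its three components are
\begin{align}\label{eq:components}
\begin{aligned}
    \Bias_{J_\star}&=\sum_{j\in J_\star}d\Bigl(\beta_j^\star,\frac{N\beta_j^\star+\lambda}{N+\lambda p}\Bigr),\qquad
    \Bias_{J_\star^c}=\frac{\lambda|J_\star^c|}{N+\lambda p},\\
    \VAR&=\sum_{j\in J_\star}\biggl[\frac{N(\beta_j^\star)^2(1-\beta_j^\star)}{(N\beta_j^\star+\lambda)(N\beta_j^\star+\lambda+1)}+\one_{\{\lambda<1\}}\beta_j^\star(1-\beta_j^\star)^N\log\Bigl(1+\frac{N\beta_j^\star}{\lambda}\Bigr)\biggr],
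\end{aligned}
\end{align}
and the rate is their sum,
\begin{align*}
    r^2(V_{J_\star},V_{J_\star^c})=\Bias_{J_\star}+\Bias_{J_\star^c}+\VAR.
\end{align*}
We prove \cite[Theorem 1]{Sha26} in the following form, with better constants.

\begin{Theorem}\label{thm:main}
Let $N,p\in\bN_+$, $\bbeta^\star\in\Delta_p$ and $\lambda>0$ be arbitrary. Then
\begin{align*}
    \frac19\,r^2(V_{J_\star},V_{J_\star^c})\leq\bE\KL(\bbeta^\star\|\widehat\bbeta)\leq4\,r^2(V_{J_\star},V_{J_\star^c}).
\end{align*}
\end{Theorem}

Like \cite{Sha26}, we treat one coordinate at a time. The only difficulty is then to estimate the Jensen gap
\begin{align*}
    G=\log\mu-\bE\log(Z+\lambda),\qquad\mbox{where}\quad Z\sim\mathrm{Binomial}(N,q)\quad\mbox{and}\quad\mu=Nq+\lambda.
\end{align*}
Our method is to expand $1/x$ around $\mu+1$, one unit above the mean of $Z+\lambda$. The remainder is nonnegative, which bounds $G$ from below by the expectation of a cubic. The same remainder is at most a quadratic when $x\geq1$, which bounds $G$ from above by the expectation of a quartic, plus the contribution of at most one atom.

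\begin{Remark}
In the upper bound, the factor $4$ is needed only on the first term of $\VAR$. The proof gives coefficient $1$ on the logarithmic term and on both bias terms.
\end{Remark}

\section{Comments}\label{sec:comments}
We discuss two points:
\begin{enumerate}
    \item why the expansion is made at $\mu+1$;
    \item what the proof keeps from \cite{Sha26}, and what it removes.
\end{enumerate}

\subsection{The point of expansion}

It is classical to bound a logarithmic expectation by comparing the integrand with a polynomial. Braess and Sauer \cite{BS04} do so for the entropy function in their study of the minimax KL risk. The closest work in technique is that of Adell, Lekuona and Yu \cite[Propositions 1 and 2]{ALY10}. They bound $\bE\log(Z+1)$ on both sides by central moments, for Poisson and binomial $Z$, with estimates designed for large means. A Taylor upper bound on $G$ appears in \cite[Lemma A.4]{GKOV17}, and Taylor bounds for general Jensen gaps are given in \cite{MDKS25}.

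Theorem~\ref{thm:main} needs the right order of $G$ for small $\mu$ as well, and there the Taylor polynomial at the mean fails. With $\sigma^2=Nq(1-q)$, the cubic Taylor bound reads
\begin{align*}
    G\geq\frac{\sigma^2}{\mu^2}\Bigl(\frac12-\frac{1-2q}{3\mu}\Bigr),
\end{align*}
and its right-hand side is negative for small $\mu$ and $q$. Moving the point of expansion by one unit adds a quadratic term that outweighs the third moment. It also produces exactly the denominator $\mu(\mu+1)$ of \eqref{eq:components}. The general device of taking a tangent away from the mean, when a convex function is multiplied by a weight, is developed by Merhav \cite{Mer23}.

The expansion also accounts for the second term of $\VAR$. The quartic bound applies unless $Z+\lambda<1$, and this happens precisely when $Z=0$ and $\lambda<1$.

\subsection{Comparison with the original proof}

From \cite{Sha26} we keep the reduction to $G$, the observation that $\widehat\beta_j\geq4\beta_j^\star$ on $J_\star^c$, and the separate treatment of the atom $Z=0$. The elementary bound in \eqref{eq:F} below is also used there, and the inequality in Step 1 below is obtained there by another route.

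What changes is the estimate of $G$, which makes up most of the original proof. Apart from binomial moments, \cite[Lemma 1]{Sha26} relies on:
\begin{enumerate}
    \item a representation of $G$ as an integral over the smoothing parameter (Lemma 7 there), followed by the Cauchy-Schwarz inequality;
    \item a summation-by-parts identity for binomial weights (Lemma 8);
    \item an exact evaluation of the inverse moment $\bE[(Z-Nq)^2/(Z+1)]$, used for $\lambda<1$ (Lemma 9);
    \item a bound on the covariance of $Z$ and $\log(Z+\lambda)$, used for $\lambda\geq1$ (Lemma 10).
\end{enumerate}
The identity \eqref{eq:identity}, together with the fourth moment, replaces all four. One upper bound now serves every $\lambda$, and the lower bound no longer distinguishes $Nq\geq\lambda$ from $Nq<\lambda$.

\section{Summary}
The sharp convergence rate of the Add-$\lambda$ estimator follows from four moments of each count and its probability of being zero. An expansion of $1/x$ one unit above the mean yields both sides of Shang's theorem, and lowers the ratio between the two constants from $168$ to $36$.

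\section*{Acknowledgment}
\textbf{LLM Usage.} This note, including its proofs, was written by the AI model Claude.

\appendix
\section{Proof of Theorem~\texorpdfstring{\ref{thm:main}}{1}}\label{sec:proof}

We first estimate the Jensen gap, and then sum \eqref{eq:KL} over $J_\star$ and over $J_\star^c$.

\begin{Lemma}\label{lem:gap}
Let $N\in\bN_+$, $q\in[0,1]$, $\lambda>0$ and $Z\sim\mathrm{Binomial}(N,q)$. Put $m=Nq$, $\sigma^2=m(1-q)$, $\mu=m+\lambda$, $\nu=\mu+1$, and
\begin{align*}
    G=\log\mu-\bE\log(Z+\lambda),\qquad A=\frac{\sigma^2}{\mu\nu},\qquad B=\one_{\{\lambda<1\}}(1-q)^N\log\frac\mu\lambda.
\end{align*}
Then $\frac19(A+B)\leq G\leq4A+B$.
\end{Lemma}

\begin{proof}
We may assume $0<q<1$, since otherwise $G=A=B=0$. The centered variable $W=Z-m$ has the standard moments (listed, for instance, in \cite[Section II-B]{ALY10})
\begin{align}\label{eq:moments}
    \bE W^2=\sigma^2,\qquad\bE W^3=(1-2q)\sigma^2,\qquad\bE W^4=(3\sigma^2+1-6q+6q^2)\sigma^2.
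\end{align}
For $w>-\mu$, let $F(w)=w-\mu\log(1+w/\mu)$. Since $\bE W=0$ and $\mu+W=Z+\lambda$, we have $\bE F(W)=\mu G$. The derivative $F'(t)=t/(\mu+t)$ is increasing and vanishes at $0$, so
\begin{align}\label{eq:F}
    0\leq F(w)=\int_0^w\frac{t\,\mathrm dt}{\mu+t}\leq\frac{w^2}{\mu+w}.
\end{align}
Writing $\mu+t=\nu-(1-t)$ gives the identity
\begin{align}\label{eq:identity}
    \frac1{\mu+t}=\frac1\nu+\frac{1-t}{\nu^2}+\frac{(1-t)^2}{\nu^2(\mu+t)},\qquad t>-\mu.
\end{align}

\emph{Step 1: a cubic from below.} Insert \eqref{eq:identity} into the integral in \eqref{eq:F}. The last term of \eqref{eq:identity}, multiplied by $t$, has the sign of $t$, so its integral from $0$ to $w$ is nonnegative for either sign of $w$. Hence
\begin{align*}
    F(w)\geq\frac{w^2}{2\nu}+\frac1{\nu^2}\Bigl(\frac{w^2}2-\frac{w^3}3\Bigr).
\end{align*}
As $\bE W^3\leq\bE W^2=\sigma^2$, taking expectations gives $\mu G\geq\sigma^2/(2\nu)$, that is, $A\leq2G$.

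\smallskip
\emph{Step 2: a quartic from above.} Let $\Omega=\{Z+\lambda<1\}$. Outside $\Omega$ we have $\mu+W\geq1$, so at $t=W$ the last term of \eqref{eq:identity} is at most $(1-W)^2/\nu^2$. By \eqref{eq:F},
\begin{align*}
    F(W)\one_{\Omega^c}\leq W^2\Bigl(\frac1\nu+\frac{(1-W)(2-W)}{\nu^2}\Bigr).
\end{align*}
This also holds on $\Omega$, because $(1-W)(2-W)\geq-\frac14>-\nu$ makes the right-hand side nonnegative. By \eqref{eq:moments}, $\bE[W^4-3W^3+2W^2]=3\sigma^2(\sigma^2+2q^2)$, and $\sigma^2+2q^2=m+(2-N)q^2\leq m+1\leq\nu$. Therefore
\begin{align}\label{eq:bulk}
    0\leq\bE[F(W)\one_{\Omega^c}]\leq\frac{4\sigma^2}\nu=4\mu A.
\end{align}

\emph{Step 3: the atom.} The event $\Omega$ is empty if $\lambda\geq1$, and equals $\{Z=0\}$ if $\lambda<1$. Since $F(-m)=\mu\log(\mu/\lambda)-m$, in both cases $\bE[F(W)\one_\Omega]=\mu B-m\bP(\Omega)$. If $\lambda<1$, then $\nu\leq m+2$, and
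\begin{align*}
    \nu m\bP(\Omega)\leq\sigma^2(m+2)(1-q)^{N-1}\leq\sigma^2\bigl(\bP(Z=1)+2\bigr)\leq3\sigma^2.
\end{align*}
Thus, for every $\lambda>0$,
\begin{align}\label{eq:atom}
    \mu B-3\mu A\leq\bE[F(W)\one_\Omega]\leq\mu B.
\end{align}

Adding \eqref{eq:bulk} and \eqref{eq:atom} and dividing by $\mu$ gives $B-3A\leq G\leq4A+B$. Finally, Step 1 gives $A+B\leq G+4A\leq9G$.
\end{proof}

\subsection{Estimation error on \texorpdfstring{$V_{J_\star}$}{the estimation subspace}}

Let $j\in J_\star$, and let $G_j,A_j,B_j$ be the quantities of Lemma~\ref{lem:gap} for $Z=N_j$ and $q=\beta_j^\star$. By the definition of $d$,
\begin{align*}
    \bE\,d(\beta_j^\star,\widehat\beta_j)=d(\beta_j^\star,\bE\widehat\beta_j)+\beta_j^\star\bigl(\log\bE\widehat\beta_j-\bE\log\widehat\beta_j\bigr)=d\Bigl(\beta_j^\star,\frac{N\beta_j^\star+\lambda}{N+\lambda p}\Bigr)+\beta_j^\star G_j.
\end{align*}
The $j$-th summand of $\VAR$ is $\beta_j^\star(A_j+B_j)$, with $A_j,B_j\geq0$. Lemma~\ref{lem:gap} therefore gives
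\begin{align}\label{eq:estimation}
    \Bias_{J_\star}+\frac19\VAR\leq\sum_{j\in J_\star}\bE\,d(\beta_j^\star,\widehat\beta_j)\leq\Bias_{J_\star}+4\VAR.
\end{align}

\subsection{Estimation error on \texorpdfstring{$V_{J_\star^c}$}{the free subspace}}

Let $j\in J_\star^c$ and $\tau=\lambda/(N+\lambda p)$. By \eqref{eq:J}, $\widehat\beta_j\geq\tau\geq4\beta_j^\star$. Since $0\leq\log x\leq x/2$ for $x\geq1$, the term $\beta_j^\star\log(\beta_j^\star/\widehat\beta_j)$ lies in $[-\widehat\beta_j/2,0]$, including when $\beta_j^\star=0$. Hence
\begin{align*}
    \frac\tau4\leq\frac{\widehat\beta_j}2-\beta_j^\star\leq d(\beta_j^\star,\widehat\beta_j)\leq\widehat\beta_j-\beta_j^\star.
\end{align*}
The right-hand side has expectation $\tau(1-p\beta_j^\star)\leq\tau$. As $\Bias_{J_\star^c}=\tau|J_\star^c|$, we obtain
\begin{align}\label{eq:free}
    \frac14\Bias_{J_\star^c}\leq\sum_{j\in J_\star^c}\bE\,d(\beta_j^\star,\widehat\beta_j)\leq\Bias_{J_\star^c}.
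\end{align}

\subsection{End of the proof of Theorem~\texorpdfstring{\ref{thm:main}}{1}}

By \eqref{eq:KL}, the middle terms of \eqref{eq:estimation} and \eqref{eq:free} add up to $\bE\KL(\bbeta^\star\|\widehat\bbeta)$. The three quantities in \eqref{eq:components} are nonnegative, so the theorem follows.\qed

\end{document}
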